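# Tight Nonconvex Convergence Rates for LAMB: A Cubic Law in the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

LAMB rescales the Adam direction in each layer and is widely used for large batch training. Its convergence theorem (You et al., 2020) assumes bounded gradients, no momentum, and a batch size equal to the number of steps $T$. It gives a slower rate when $\beta_2>0$ than when $\beta_2=0$, and this gap was left open. In this paper, we bound the error of LAMB for every learning rate, batch size, stabilizer $\epsilon\ge0$ and $\beta_1\le\beta_2$, assuming only smoothness and bounded variance. In the original setting, the rate for the squared expected gradient norm improves from $O(1/\sqrt T)$ to $O(1/T)$. We then prove matching lower bounds, which determine the complexity of optimally tuned LAMB. For small $\epsilon$ and batch size $b$, reaching gradient norm $\delta$ takes
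$$\Theta\Big(\frac{\Delta L}{\delta^2}\Big(1+\frac{\sigma^2}{b\delta^2}\Big)^{3}\Big)$$
steps, where $\Delta$, $L$ and $\sigma$ measure the initial gap, smoothness and noise. For SGD the exponent is $1$. Thus LAMB uses order $\delta^{-4}$ samples with large batches and order $\delta^{-8}$ samples with batch size one. We also quantify how a larger $\epsilon$ removes this penalty.

## 1 Introduction

Large minibatches let a neural network be trained on many accelerators at once. Two popular optimizers for this regime are LARS (You et al., 2017) and LAMB (You et al., 2020). Both prescribe the length of the step in each layer. LARS takes its direction from momentum SGD, and LAMB takes it from Adam (Kingma & Ba, 2015).

The theory of LAMB covers little of the way it is used. You et al. (2020) analyze the case $\beta_1=0$ with batch size $b=T$. For $\beta_2=0$, where LAMB is a sign method, they obtain the rate $O(1/T)$. For $\beta_2>0$ they obtain $O(1/\sqrt T)$, with a constant proportional to a uniform bound on the gradients. They expected $\beta_2>0$ to be the better case and left the question open. One may also ask whether large batches are a convenience of their proof or a need of the algorithm. We answer both questions in the worst-case sense.

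**Contributions.** As in the original theorem, the learning rate is constant and there is no weight decay.

- We prove an upper bound for LAMB with momentum and bias correction. It allows any batch size, any layer sizes and unbounded gradients (Theorem 2). It implies both parts of the original theorem and extends the $O(1/T)$ rate to every $\beta_2<1$.
- For small $\epsilon$, we show that this bound is tight at every choice of learning rate, batch size and $\beta_1\le\beta_2$ at which it is nontrivial (Theorem 3). In particular, a positive $\beta_2$ costs a factor of order $\min\{T,1/(1-\beta_2)\}$ in the worst case.
- We determine the complexity of tuned LAMB as a function of the batch size and $\epsilon$ (Theorem 4). For small $\epsilon$, the number of steps scales as $b^{-3}$ until $b\approx\sigma^2/\delta^2$.

### 1.1 Related Work

The closest result is Theorem 3 of You et al. (2020), restated below. Karimi et al. (2023) recover its $O(1/\sqrt T)$ order for a federated variant with an AMSGrad denominator, again with bounded gradients. Nado et al. (2021) point out that such upper bounds are too loose to rank LAMB against other optimizers. We know of no earlier matching bounds for LAMB with $\beta_2>0$.

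Each of the two ingredients of LAMB works well with small batches. SGD needs $O(\delta^{-4})$ samples (Ghadimi & Lan, 2013), which is optimal for Euclidean stationarity (Arjevani et al., 2023). Normalized SGD with momentum attains this order with one sample per step (Cutkosky & Mehta, 2020). So does Adam (Wang et al., 2023; Li et al., 2025). Our results show that the combination loses this property when $\epsilon$ is small. Our upper bound uses the momentum tracking argument of Cutkosky & Mehta (2020). It also uses the device of bounding Adam's denominator by the progress made, as in Wang et al. (2023) and Kim & Fan (2026).

Our lower bound also builds on earlier ideas. Kim (2026) shows that noise stored in the denominator slows Adam. Kim & Fan (2026), in a lower bound for Adam under heavy tails, cancel the progress of slow coordinates with a coordinate that moves uphill, and then truncate the objective. Our instance has the same outline. Rare large gradients were used to produce uphill motion by Reddi et al. (2018) and Karimireddy et al. (2019). Interpolating prescribed gradients along a trajectory is standard (Cartis et al., 2010; Drori & Shamir, 2020), and Tao et al. (2026) use it for sign descent. The main new ingredient here is a noiseless ascent caused by the shared normalization within a layer. It is what produces the exponent $3$.

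## 2 Preliminaries

**Notation.** A vector $x\in\mathbb R^d$ consists of $h$ layers $x^{(i)}\in\mathbb R^{d_i}$, and $\nabla_i$ is the gradient in layer $i$. We write $\|\cdot\|$ for the Euclidean norm, $d_{\min}=\min_i d_i$, and
$$\|x\|_{\max}=\max_i\|x^{(i)}\|,\qquad \|g\|_*=\sum_{i=1}^h\frac{\|g^{(i)}\|_1}{\sqrt{d_i}}\le\sum_{i=1}^h\|g^{(i)}\|.$$
For equal layers, $\|g\|_*=\sqrt{h/d}\,\|g\|_1$. Powers, quotients and inequalities of vectors are coordinatewise, and $0/0=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

We minimize $f(x)=\mathbb E_s[\ell(x,s)]$ from a point $x_1$ with $f(x_1)-\inf f\le\Delta$. Sample gradients are unbiased, and for all $x,y,i$,
$$\|\nabla_if(x)-\nabla_if(y)\|\le L_i\|x-y\|_{\max},\qquad \mathbb E\|\nabla_i\ell(x,s)-\nabla_if(x)\|^2\le\sigma_i^2. \tag{1}$$
Put $L=\sum_iL_i$, $L_{avg}=L/h$, $\sigma=\sum_i\sigma_i$ and $\sigma_b=\sigma/\sqrt b$, and assume $\Delta,L>0$. The output $x_a$ is uniform on $\{x_1,\dots,x_T\}$.

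You et al. (2020) impose the smoothness condition on each sample loss, with $\|x^{(i)}-y^{(i)}\|$ on the right. That condition implies ours, and it forces $f$ to be a sum of functions of single layers. Condition (1) lets the layers interact. They also bound each coordinate of the sample gradient by $G$, and its standard deviation by $\tilde\sigma_j$. One can then take $\sigma\le\|\tilde\sigma\|_1$. Their result is as follows.

**Theorem 1 (You et al., 2020, Theorem 3).** *Under these stronger assumptions, let $\beta_1=0$, $b=T$, $d_i=d/h$, $\alpha_l\le\phi\le\alpha_u$ and $\eta=\sqrt{2\Delta/(\alpha_u^2LT)}$. Then LAMB satisfies*
$$\Big(\mathbb E\frac{\|\nabla f(x_a)\|_1}{\sqrt d}\Big)^2=O\Big(\frac{\Delta L_{avg}}T+\frac{\|\tilde\sigma\|_1^2}{Th}\Big)\qquad\text{if }\beta_2=0,$$
$$\mathbb E\|\nabla f(x_a)\|^2=O\Big(\sqrt{\frac{G^2d}{h(1-\beta_2)}}\cdot\frac{\sqrt{\Delta L}+\|\tilde\sigma\|_1}{\sqrt T}\Big)\qquad\text{if }\beta_2>0.$$

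## 3 Algorithm and Convergence

We write Adam's bias-corrected moments as weighted averages. For $k=1,2$ and $s\le t$, let
$$N_k(t)=\sum_{j=0}^{t-1}\beta_k^j,\qquad c^{(k)}_{t,s}=\frac{\beta_k^{t-s}}{N_k(t)}.$$

> **Algorithm 1: LAMB without weight decay**
>
> **Input:** $x_1$, $\eta>0$, $b\ge1$, $\beta_1,\beta_2\in[0,1)$, $\epsilon\ge0$, and $\phi$ with $0<\alpha_l\le\phi\le\alpha_u$.
>
> **For** $t=1,\dots,T$:
> 1. Let $g_t$ be the mean of $b$ independent sample gradients at $x_t$.
> 2. Set $m_t=\sum_{s\le t}c^{(1)}_{t,s}g_s$, $\;v_t=\sum_{s\le t}c^{(2)}_{t,s}g_s^2$, $\;r_t=m_t/(\sqrt{v_t}+\epsilon)$.
> 3. For each $i$, set $x_{t+1}^{(i)}=x_t^{(i)}-\eta\,\phi(\|x_t^{(i)}\|)\,r_t^{(i)}/\|r_t^{(i)}\|$.

When $\beta_2=0<\beta_1$ we require $\epsilon>0$, so that $r_t$ is defined. Our bounds use the quantities
$$n_k=N_k(T)\asymp\min\Big\{T,\frac1{1-\beta_k}\Big\},\quad R=\sqrt{\frac{n_2}{n_1}},\quad \bar\epsilon=\epsilon\sqrt{d_{\min}},\quad \kappa=\frac{\alpha_u}{\alpha_l},\quad \bar\eta=\alpha_u\eta,$$
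$$B=\kappa\Big(\frac{\Delta}{\bar\eta T}+L\bar\eta n_1+\frac{\sigma_b}{\sqrt{n_1}}\Big). \tag{2}$$

**General Strategy.** The three terms of $B$ come from the initial gap, the lag of the momentum and its noise. A descent argument shows that the inner product of the momentum with the normalized direction is $O(B)$ on average. For LARS this inner product is the norm of the momentum, so the error is $O(B)$.

LAMB behaves differently, for the following informal reason. A coordinate with gradient $\delta$ and noise $\sigma_b\gg\delta$ has ratio about $\delta/\sigma_b$. A quiet coordinate has ratio about $1$, even if its gradient is tiny, and so it receives almost the whole step. The inner product can then be as small as $\delta^2/\sigma_b$, which suggests an error of $\sqrt{B\sigma_b}$. We prove that this is the correct order.

### 3.1 Upper Bound

**Theorem 2.** *Assume (1) and $\beta_1\le\beta_2$. For all $T,b,\eta$, Algorithm 1 satisfies the following bounds.*

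1. *For every $\epsilon\ge0$,*
$$\mathbb E\|\nabla f(x_a)\|_*\lesssim RB+\sqrt{RB\sigma_b}.$$
2. *For every $\epsilon>0$,*
$$\mathbb E\|\nabla f(x_a)\|_*\lesssim R^2B+B\sqrt{\sigma_b/\bar\epsilon}.$$

When $\beta_1=\beta_2$ we have $R=1$, and the two bounds combine to
$$\mathbb E\|\nabla f(x_a)\|_*\lesssim\Phi(B):=B+B\sqrt{\frac{\sigma_b}{B+\bar\epsilon}}. \tag{3}$$
In the large batch setting of Theorem 1, we obtain the following.

**Corollary 1.** *Assume (1). Let $b=T$, $d_i=d/h$, $\beta_1\le\beta_2$, $\epsilon\ge0$ and $\eta=\sqrt{2\Delta/(\alpha_u^2LTn_1)}$. Then*
$$\Big(\mathbb E\frac{\|\nabla f(x_a)\|_1}{\sqrt d}\Big)^2\lesssim\frac{\kappa^2}{1-\beta_2}\Big(\frac{\Delta L_{avg}}T+\frac{\sigma^2}{Th}\Big).$$

For $\beta_1=0$, this is exactly the learning rate of Theorem 1.

### 3.2 Lower Bound

Fix any layer sizes with $h\ge3$ and $d_{\min}\ge2$, and let $\phi\equiv1$. For given hyperparameters, let $\mathcal E$ be the supremum of $\mathbb E\|\nabla f(x_a)\|_*$ over all problems satisfying (1) whose parameters are at most $(\Delta,L,\sigma)$. The initial point already satisfies $\|\nabla f(x_1)\|_*\le\sqrt{2\Delta L}$, so only errors below this level are informative.

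**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all $T,b,\eta$.*

1. *For all $\beta_1,\beta_2\in[0,1)$ and all $\epsilon\le c\min\{B,\sqrt{\Delta L}\}$,*
$$\mathcal E\ge c\min\{\Phi(B),\sqrt{\Delta L}\}.$$
2. *For all $\beta_1\le\beta_2$ there is $\epsilon_0>0$, depending on the other parameters, such that for all $\epsilon\le\epsilon_0$,*
$$\mathcal E\ge c\min\{RB+\sqrt{RB\sigma_b},\sqrt{\Delta L}\}.$$

The hard instances have bounded gradients and bounded additive noise, so each sample loss is as smooth as $f$. With probability at least $3/4$, the gradient is large throughout the second half of the run. The bounds therefore hold for the last iterate too.

The bounds also cover the clipped scaling $\phi(z)=\min\{\max\{z,\alpha_l\},\alpha_u\}$, with $B/\kappa$ in place of $B$. It suffices to translate the instance so that every layer norm stays above $\alpha_u$.

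### 3.3 Tuning Across Batch Sizes

In the setting of Section 3.2, fix $b$ and $\epsilon$. Let $T^*(\delta)$ be the least $T$ for which some $\eta>0$ and $\beta_1,\beta_2\in[0,1)$ give $\mathcal E\le\delta$. Define
$$K=1+\frac{\sigma^2}{b\delta^2},\qquad \Lambda=\min\Big\{K,\;1+\frac{\sigma_b}{\bar\epsilon}\Big\},$$
with $\Lambda=K$ if $\epsilon=0$.

**Theorem 4.** *Let $0<\delta\le c'\sqrt{\Delta L}$, where $c'$ is a small absolute constant. For every $\epsilon\ge0$,*
$$T^*(\delta)\lesssim\frac{\Delta L}{\delta^2}K\Lambda^2,$$
*and this is achieved with $\beta_1=\beta_2$. If $\epsilon\le\delta/\sqrt\Lambda$, the reverse inequality also holds up to an absolute constant. In particular, if $\bar\epsilon\le\delta^2/(\delta+\sigma_b)$, then*
$$T^*(\delta)\asymp\frac{\Delta L}{\delta^2}\Big(1+\frac{\sigma^2}{b\delta^2}\Big)^3.$$

**Discussion on convergence rates.** Consider first the role of $\beta_2$. By Corollary 1, every fixed $\beta_2$ has the same order in $T$ as $\beta_2=0$. On the other hand, $RB\ge2\sqrt{n_2\Delta L/T}$ for every $\eta$. Part 2 of Theorem 3 thus gives $\mathcal E^2\gtrsim n_2\Delta L/T$ for small $\epsilon$, however $\eta$ and $\beta_1\le\beta_2$ are chosen. So the gap in Theorem 1 can be closed, but a positive $\beta_2$ brings no worst-case advantage.

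Consider next the batch size, with $\sigma\ge\delta$ and $\epsilon$ small. For $b\le\sigma^2/\delta^2$, tuned LAMB uses
$$bT^*\asymp\frac{\Delta L\sigma^2}{\delta^4}\Big(\frac{\sigma^2}{b\delta^2}\Big)^2$$
samples. It reaches the order $\Delta L\sigma^2/\delta^4$ only when $b\asymp\sigma^2/\delta^2$.

Finally, the choice $\bar\epsilon\ge\sigma_b$ makes $\Lambda\le2$ and removes the penalty at every batch size. For fixed $\epsilon>0$ and $\delta\to0$, the number of steps is therefore $O(\delta^{-4})$, with a factor $(1+\sigma_b/\bar\epsilon)^2$ in the bound. Appendix D gives further comparisons.

## 4 Conclusion

We gave matching upper and lower bounds for LAMB on smooth nonconvex problems. With large batches, LAMB has the $O(1/T)$ rate for every fixed $\beta_1\le\beta_2<1$, without bounded gradients. With small batches and small $\epsilon$, its complexity is cubic in $1+\sigma^2/(b\delta^2)$.

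We do not treat weight decay or learning rate schedules. The lower bounds use three interacting layers, so they do not apply to objectives that separate across layers. They concern the random and last iterates, and say nothing about the best iterate. The threshold $\epsilon_0$ in part 2 of Theorem 3 can be exponentially small in $T$, although Theorem 4 does not use that part.

# Appendix

## A Proof of Theorem 2

We begin with two elementary lemmas.

**Lemma 1.** *Let $\beta\in[0,1)$, $N(t)=\sum_{j<t}\beta^j$, $n=N(T)$ and $t\le T$. Then $n\le\min\{T,1/(1-\beta)\}$, and*
$$N(t)\ge\tfrac12\min\{t,\tfrac1{1-\beta}\}\ge\tfrac12\min\{t,n\},\qquad N(t)\ge\frac{tn}T,\qquad\frac1T\sum_{t=1}^T\frac1{\sqrt{N(t)}}\le\frac2{\sqrt n}, \tag{4}$$
$$\sum_{j<T}\beta^{j/2}\le2n,\qquad\sum_{j<t}j\beta^j\le N(t)^2,\qquad\sum_{j<t}j^2\beta^j\le2N(t)^3. \tag{5}$$
*If $\beta_1\le\beta_2$, then $|m_t|\le R_t\sqrt{v_t}$, where $R_t=\sqrt{N_2(t)/N_1(t)}\le R$.*

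*Proof.* If $\beta^t\le1/2$, then $N(t)\ge1/(2(1-\beta))$. Otherwise $N(t)\ge t/2$. The ratio $N(t)/t$ is nonincreasing, which gives the rest of (4).

For (5), use $\beta^{j/2}\le\beta^{\lfloor j/2\rfloor}$. For $j<t$, the coefficients of $\beta^j$ in $N(t)^2$ and $N(t)^3$ are $j+1$ and $(j+1)(j+2)/2$.

Finally, $c^{(1)}_{t,s}\le R_t^2c^{(2)}_{t,s}$, so Jensen's inequality gives $m_t^2\le R_t^2v_t$. The sequence $R_t$ is nondecreasing because $\beta_2^j/\beta_1^j$ is nondecreasing. The case $\beta_1=0$ is immediate. ∎

**Lemma 2.** *Let $m,v\in\mathbb R^k$ satisfy $|m|\le R'\sqrt v$. Put $r=m/(\sqrt v+\epsilon)$, $P=\langle m,r\rangle/\|r\|$, $M=\|m\|_1/\sqrt k$ and $V=\|\sqrt v\|_1/\sqrt k$. Then $P\ge0$ and*
$$\frac1{\sqrt k}\sum_j\frac{m_j^2}{\sqrt{v_j}}\le2R'P,\qquad M^2\le2R'VP.$$
*If $\epsilon>0$, then also $M^2\le P^2\big(1+V/(\epsilon\sqrt k)\big)$.*

*Proof.* We may assume $r\ne0$. We have $P\|r\|=\sum_j(\sqrt{v_j}+\epsilon)r_j^2$, so $\epsilon\|r\|\le P$. Also $\|r\|\le R'\sqrt k$ and $m_j^2/\sqrt{v_j}\le m_jr_j+\epsilon R'|r_j|$. Therefore
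$$\sum_j\frac{m_j^2}{\sqrt{v_j}}\le P\|r\|+R'\sqrt k\,\epsilon\|r\|\le2R'\sqrt k\,P.$$
The second claim follows by Cauchy–Schwarz. For the third, Cauchy–Schwarz gives $\|m\|_1^2\le(\|\sqrt v\|_1+\epsilon k)P\|r\|$, and $\|r\|\le P/\epsilon$. ∎

For a random sequence $(A_t)$, write $\overline A=\frac1T\sum_{t\le T}\mathbb EA_t$. Put $\xi_t=g_t-\nabla f(x_t)$ and
$$G_t=\|\nabla f(x_t)\|_*,\quad M_t=\|m_t\|_*,\quad E_t=\sum_i\|m_t^{(i)}-\nabla_if(x_t)\|,\quad P_t=\sum_i\frac{\langle m_t^{(i)},r_t^{(i)}\rangle}{\|r_t^{(i)}\|}.$$
Then $|G_t-M_t|\le E_t$, and our goal is to bound $\overline G$. All expectations below are finite because $\|x_{t+1}-x_t\|_{\max}\le\bar\eta$.

**Descent.** By (1), $\|\nabla_if(x_t)-\nabla_if(x_s)\|\le L_i\bar\eta|t-s|$. The $\xi_s$ are martingale differences, and $\sum_s(c^{(1)}_{t,s})^2\le1/N_1(t)$. Together with (5), this gives
$$\big(\mathbb E\|m_t^{(i)}-\nabla_if(x_t)\|^2\big)^{1/2}\le L_i\bar\eta n_1+\frac{\sigma_i}{\sqrt{bN_1(t)}}. \tag{6}$$
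By (4), $\overline E\le L\bar\eta n_1+2\sigma_b/\sqrt{n_1}$. Integrating (1) along a segment yields
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|_{\max}^2. \tag{7}$$
Hence $f(x_{t+1})\le f(x_t)-\eta\alpha_lP_t+\bar\eta E_t+L\bar\eta^2/2$. Summing over $t$, we obtain
$$\overline E\le2B,\qquad\overline P\le2B. \tag{8}$$

**Proof of part 1.** We first treat the steps $t<n_1$. In (7), move each layer of $x_1$ a distance $\bar\eta n_1$ against its gradient. This gives $G_1\le\Delta/(\bar\eta n_1)+L\bar\eta n_1/2$. Since $n_1\le T$, smoothness and (6) give
$$G_t\le\frac{2TB}{n_1},\qquad\mathbb EM_t\le\frac{3TB}{n_1}+\sigma_b\qquad(t<n_1). \tag{9}$$

Define
$$U_t=\frac1{n_2}\sum_{s\le t}\beta_2^{t-s}g_s^2=\frac{N_2(t)}{n_2}v_t,\qquad Q_t=\big\|m_t^2/\sqrt{U_t}\big\|_*.$$
Lemmas 1 and 2 give $Q_t\le\sqrt{n_2/N_1(t)}\,\min\{2P_t,M_t\}$. We use the first entry of the minimum for $t\ge n_1$ and the second for $t<n_1$. By (4), (8) and (9),
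$$\frac1T\sum_{t\ge n_1}\mathbb EQ_t\le6RB,\qquad\frac1T\sum_{t<n_1}\mathbb EQ_t\le\frac{2\sqrt{2n_1n_2}}T\Big(\frac{3TB}{n_1}+\sigma_b\Big)\le9RB+3\sigma_b. \tag{10}$$

Next we bound the denominators. Put $e_t=g_t-m_t$ and
$$Y_t=\frac1{n_2}\sum_{s\le t}\beta_2^{t-s}(m_s^2+e_s^2),\qquad Z_t=\frac1{n_2}\sum_{s\le t}\beta_2^{t-s}e_s^2.$$
Coordinatewise, $U_t\le2Y_t$ and $Z_t\le Y_t$. Since $Y_t\ge\beta_2Y_{t-1}$,
$$\sqrt{Y_t}\le\sqrt{\beta_2Y_{t-1}}+\frac{m_t^2+e_t^2}{n_2\sqrt{Y_t}}.$$
Unrolling this recursion and using the first bound in (5), we get
$$\sum_t\sqrt{Y_t}\le2\sum_t\frac{m_t^2+e_t^2}{\sqrt{Y_t}}\le2\sqrt2\sum_t\frac{m_t^2}{\sqrt{U_t}}+2\sum_t\frac{e_t^2}{\sqrt{Z_t}}.$$
For the last sum, use $e_t^2=n_2(Z_t-\beta_2Z_{t-1})$, $n_2\le T$ and $n_2(1-\sqrt{\beta_2})\le1$:
$$\sum_t\frac{e_t^2}{\sqrt{Z_t}}\le2n_2\sum_t\big(\sqrt{Z_t}-\sqrt{\beta_2Z_{t-1}}\big)\le2T\sqrt{Z_T}+2\sum_t\sqrt{Z_t}.$$
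The weights in $Z_t$ sum to at most one. By Cauchy–Schwarz and (6),
$$\mathbb E\|\sqrt{Z_t}\|_*\le\sum_i\max_s\big(\mathbb E\|e_s^{(i)}\|^2\big)^{1/2}\le L\bar\eta n_1+2\sigma_b.$$
Combining the last three displays with (10) gives
$$\frac1T\sum_t\mathbb E\|\sqrt{U_t}\|_*\lesssim RB+\sigma_b.$$
Now apply Cauchy–Schwarz jointly over time, coordinates and randomness:
$$\Big(\frac1T\sum_{t\ge n_1}\mathbb EM_t\Big)^2\le\Big(\frac1T\sum_{t\ge n_1}\mathbb EQ_t\Big)\Big(\frac1T\sum_t\mathbb E\|\sqrt{U_t}\|_*\Big)\lesssim RB(RB+\sigma_b).$$
By (8) and (9), $\overline G\le4B+\frac1T\sum_{t\ge n_1}\mathbb EM_t$. This proves part 1.

**Proof of part 2.** Fix a layer $i$. In this argument $G_t,M_t,E_t,P_t$ denote the contributions of that layer. Put
$$\varsigma=\frac{\sigma_i}{\sqrt b},\qquad D=\sqrt2L_i\bar\eta n_2,\qquad V_t=\frac{\|\sqrt{v_t^{(i)}}\|_1}{\sqrt{d_i}},\qquad W_t^2=\sum_{s\le t}c^{(2)}_{t,s}\|\xi_s^{(i)}\|^2.$$
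Write $g_s=\nabla f(x_t)+(\nabla f(x_s)-\nabla f(x_t))+\xi_s$. Minkowski's inequality in each coordinate, followed by Cauchy–Schwarz and (5), gives $V_t\le G_t+D+W_t$.

We have $|G_t-G_s|\le L_i\bar\eta(t-s)$, and $G_s$ is determined before $\xi_s$ is drawn. Hence
$$\mathbb E\big[G_t\|\xi_s^{(i)}\|^2\big]\le\varsigma^2\big(\mathbb EG_t+2L_i\bar\eta(t-s)\big).$$
Averaging over $s$ gives $\mathbb E[G_tW_t^2]\le\varsigma^2(\mathbb EG_t+2D)$, and so
$$\mathbb E\big[G_t\mathbf 1\{W_t>2\varsigma\}\big]\le\tfrac14\mathbb EG_t+\tfrac12D. \tag{11}$$
If $\varsigma=0$, this event is null and (11) still holds.

Now suppose $W_t\le2\varsigma$. If $M_t\le E_t+D$, then $G_t\le2E_t+D$. Otherwise $V_t\le2M_t+2\varsigma$. Lemma 2 then gives $M_t\le8RP_t$ when $M_t\ge\varsigma$, and $M_t\le P_t\sqrt{1+4\varsigma/\bar\epsilon}$ when $M_t<\varsigma$. In every case,
$$G_t\le2E_t+D+\big(8R+2\sqrt{\sigma_b/\bar\epsilon}\big)P_t.$$
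Combine this with (11), absorb $\frac14\mathbb EG_t$, sum over layers and average over $t$. The claim follows from (8) and $L\bar\eta n_2\le R^2B$. ∎

## B Proof of Theorem 3

Put $\mu=\min\{B,\sqrt{\Delta L}\}$ and assume $\epsilon\le\mu$. In this appendix,
$$\delta=\min\{\Phi(B),\sqrt{\Delta L}\}\ \text{ for part 1},\qquad\delta=\min\{RB+\sqrt{RB\sigma_b},\sqrt{\Delta L}\}\ \text{ for part 2}.$$
In both cases $\mu\le\delta\le\sqrt{\Delta L}$. For part 2, Lemma 3 will impose a further positive upper bound on $\epsilon$.

We construct a problem with parameters at most $(C\Delta,CL,C\sigma)$, where $C\ge1$ is absolute, such that
$$\mathbb P\Big(\|\nabla f(x_t)\|_*\ge\delta/\sqrt3\ \text{ for all }T/2\le t\le T\Big)\ge\tfrac34. \tag{12}$$
The theorem follows by applying the construction to $(\Delta,L,\sigma)/C$. This divides $B$ and $\mu$ by $C$, and reduces $\delta$ by a factor of at most $C^{3/2}$. Every sample loss will have the form $f(x)+\langle\xi(s),x\rangle$.

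**Coordinates.** Let layer 1 be a narrowest layer, and put $k=\lfloor d_1/2\rfloor\ge d_1/3$. Choose two disjoint groups of $k$ coordinates in it. Let $p$ and $q$ be the sums over these groups divided by $\sqrt k$. Suppose the sample losses depend on this layer only through $(p,q)$. Then LAMB acts on $(p,q)$ as on a layer of size two with stabilizer $\epsilon\sqrt k\le\bar\epsilon$, and $\|\nabla f\|_*\ge|\partial_pf|/\sqrt3$.

Let $z\in\mathbb R^2$ be two coordinates of layer 2, and let $w$ be one coordinate of layer 3. The objective depends only on $(p,q,z,w)$, so a Euclidean Lipschitz constant $O(L)$ for $\nabla f$ gives $\sum_iL_i\lesssim L$. We start from $p_1=q_1=0$, $z_1=0$ and $w_1=\eta$.

Layer 1 will have a large gradient but descend slowly. Layer 2 will climb fast enough to cancel this descent. Layer 3 will be a clock, with $w_t=t\eta$.

**Auxiliary functions.** We use three scalar functions.

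- $\psi$ is a fixed smooth function with $\psi(s)=s$ on $[-1,1]$, $|\psi|\le2$, and bounded first and second derivatives.
- $\chi(w)=\chi_0(4w/(\eta T)-1)$, where $\chi_0(s)$ equals $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Put $\chi_t=\chi(t\eta)$. Then $\chi_t=0$ for $t\le T/4$ and $\chi_t=1$ for $t\ge T/2$.
- For $A'>0$, $\Psi_{A'}$ is defined by $\Psi_{A'}(0)=0$ and $\Psi_{A'}'(s)=\min\{1,(s/\Delta+A'+1)_+\}$. It is the identity on $[-A'\Delta,\infty)$ and is bounded below by $-(A'+1)\Delta$.

If $\eta T<\delta/L$, take $f=\Psi_1(-\delta p)$ with no noise. Its gradient is Lipschitz with constant $\delta^2/\Delta\le L$. Since $\delta|p_t|\le\delta\eta T\le\Delta$, we have $|\partial_pf(x_t)|=\delta$ at every step, and (12) holds. From now on we assume
$$\eta T\ge\delta/L. \tag{13}$$

### B.1 The slow layer

**Lemma 3.** *There exist a function $D(q,w)$ and a bounded centered sample noise in the direction $p$ with the following properties. We have $\|\nabla D\|\le\mu$, $\nabla D$ is $L$-Lipschitz, and the noise has variance at most $32\sigma^2$. If layer 1 receives the gradients $(-\delta\chi_t,\partial_qD(q_t,t\eta))$ plus the batch mean of the noise, then*
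$$\mathbb E\sum_{t\le T}|p_{t+1}-p_t|\le C_1\eta T\mu/\delta,$$
*where $C_1\ge1$ is absolute. For part 2 this holds for all sufficiently small $\epsilon\ge0$.*

*Proof.* If $\delta\le2\mu$, take $D=0$ and no noise. Otherwise $\mu=B<\delta/2$. Write $r_t^p,r_t^q$ for the two ratios. We first choose $D$ so that $|r_t^q|\ge1/(8\lambda_t)$, where
$$\lambda_t=1+\bar\epsilon/B\ \text{ for part 1},\qquad\lambda_t=\sqrt{N_1(t)/N_2(t)}\ \text{ for part 2}.$$

For part 1, take $D=-Bq$, so that $|r_t^q|\ge B/(B+\bar\epsilon)$.

For part 2, let $D_0$ be smooth and compactly supported, and equal to $-q\,e^{w/(\eta n_1)}$ near $[-\eta T,\eta T]^2$. Take $D=\vartheta D_0$, with $\vartheta>0$ small enough for the required bounds on $\nabla D$. The gradient in $q$ at time $t$ has magnitude $y_t=\vartheta e^{t/n_1}$. By Jensen's inequality and (5), the momentum has magnitude at least $y_t/e$. By (4), the second moment is at most
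$$\frac{y_t^2}{N_2(t)}\sum_{j<t}e^{-2j/n_1}\le\frac{y_t^2\min\{t,1+n_1/2\}}{N_2(t)}\le3y_t^2\lambda_t^2.$$
If $\epsilon\le\vartheta/\sqrt{Td_1}$, then $\bar\epsilon\le y_t\lambda_t$. Hence $|r_t^q|\ge1/(e(\sqrt3+1)\lambda_t)\ge1/(8\lambda_t)$.

In both parts $|p_{t+1}-p_t|\le\eta|r_t^p|/|r_t^q|\le8\eta\lambda_t|r_t^p|$. It therefore suffices to show
$$\frac1T\sum_t\lambda_t\,\mathbb E|r_t^p|\lesssim B/\delta. \tag{14}$$

*Part 1, and part 2 with $\sigma_b>RB$.* In part 1, the inequalities $2B<\delta\le\Phi(B)$ give $\sigma_b>B$ and $\delta^2\le4B^2\sigma_b/(B+\bar\epsilon)$. In part 2 we have $\delta^2\le4RB\sigma_b$. In both cases $\delta\le2\sigma_b$.

Use the sample noise $8\sigma_b(bI-\frac12)$, where $I$ is Bernoulli with mean $1/(2b)$. It is centered and has variance at most $32\sigma^2$. Its batch mean is an odd multiple of $4\sigma_b$, so every observed gradient in $p$ has magnitude at least $2\sigma_b$. Thus
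$$\mathbb E|r_t^p|\le\frac{\delta}{2\sigma_b}+\frac3{\sqrt{N_1(t)}}.$$
Also $n_1^{-1/2}\le B/\sigma_b\le\delta/\sigma_b$. In part 1, (4) now bounds the left side of (14) by a constant times $(1+\bar\epsilon/B)\delta/\sigma_b\le4B/\delta$. In part 2, (4) gives
$$\frac1T\sum_t\lambda_t\le\frac2R,\qquad\frac1T\sum_t\frac{\lambda_t}{\sqrt{N_1(t)}}\le\frac2{R\sqrt{n_1}}.$$
The left side of (14) is then at most a constant times $\delta/(R\sigma_b)\le4B/\delta$.

*Part 2 with $\sigma_b\le RB$.* Here $\delta\le2RB$, and we use no noise. For $t\le T/4$ we have $r_t^p=0$. For $t>T/4$, put $j=\lceil t-T/4\rceil$. Since $\chi_0(s/2)\ge\chi_0(s)/4$, the most recent $\lceil j/2\rceil$ gradients have magnitude at least $\delta\chi_t/4$. The weights decrease with age, so these gradients carry weight at least $j/(2T)$ in the second moment. The momentum has magnitude at most $\delta\chi_t$, and hence $|r_t^p|\le\sqrt{32T/j}$. For these $t$, (4) gives $\lambda_t\le2/R$. The left side of (14) is therefore $\lesssim1/R\le2B/\delta$. ∎

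### B.2 The climbing layer

The next lemma realizes prescribed gradients along a curve without disturbing the clock.

**Lemma 4.** *Let $\zeta,\rho>0$, and let $Z:\mathbb R\to\mathbb R^2$ be $1$-Lipschitz. Let $\gamma:\mathbb R\to\mathbb R^2$ be $C^2$, with $\|\gamma\|\lesssim\zeta$, $\|\gamma'\|\lesssim\zeta/\rho$ and $\|\gamma''\|\lesssim\zeta/\rho^2$. Then there is $H(z,w)$ with $\|\nabla H\|\lesssim\zeta$ and $\mathrm{Lip}(\nabla H)\lesssim\zeta/\rho$ such that, for all $w$,*
$$\nabla_zH(Z(w),w)=\gamma(w),\qquad\partial_wH(Z(w),w)=0.$$

*Proof.* Put $\tilde Z(w)=\rho^{-1}\int_w^{w+\rho}Z$. Then $\|Z-\tilde Z\|\le\rho/2$, $\|\tilde Z'\|\le1$ and $\mathrm{Lip}(\tilde Z')\le2/\rho$. With $\psi$ applied coordinatewise, define
$$H(z,w)=\rho\Big\langle\gamma(w),\psi\Big(\frac{z-\tilde Z(w)}\rho\Big)\Big\rangle+\int_0^w\Big(\langle\gamma,\tilde Z'\rangle-\langle\gamma',Z-\tilde Z\rangle\Big).$$
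The bounds follow from the product and chain rules. Near the curve $z=Z(w)$, the first term equals $\langle\gamma(w),z-\tilde Z(w)\rangle$. Differentiating gives both identities. ∎

**Lemma 5.** *For every $A\ge1$ there exist a function $H(z,w)$ and a bounded centered sample noise in layer 2 with the following properties, where $C_A$ depends only on $A$. We have $\|\nabla H\|\le C_A\mu$ and $\mathrm{Lip}(\nabla H)\le C_AL$, and the noise has variance at most $C_A\sigma^2$. Suppose layer 2 receives the gradients $\nabla_zH(z_t,t\eta)$ plus the batch mean of the noise. Then $\partial_wH(z_t,t\eta)=0$ for all $t\le T$. With probability at least $7/8$, the values $H_t=H(z_t,t\eta)$ satisfy*
$$H_t-H_1\ge A\mu\eta(t-1)-C_A\Delta\qquad\text{for all }t\le T. \tag{15}$$

*Proof.* Let $\tau_0\ge12$ be a large absolute integer, fixed in Case 4. Since $B\ge\mu$, one of the three terms in (2) is at least $\mu/3$. The following cases are therefore exhaustive.

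**Case 1: $\Delta/(\eta T)\ge\mu/3$.** Take $H=0$ and no noise. Then (15) holds because $A\mu\eta T\le3A\Delta$.

**Case 2: $\sigma_b/\sqrt{n_1}\ge\mu/3$.** Put $\zeta=2A\mu$, $\pi_0=10^{-5}/n_1$ and $H=\zeta[z]_1$, where $[z]_1$ is the first coordinate. In that coordinate use the sample noise $2\zeta(bI/\pi_0-1)$, where $I$ is Bernoulli with mean $\pi_0/b$. Its variance is at most $4\zeta^2b/\pi_0\le C_A\sigma^2$.

Let $J_s$ be the number of ones in batch $s$, so that $\mathbb EJ_s=\pi_0$. The momentum in this coordinate is
$$m_t=-\zeta+\frac{2\zeta}{\pi_0}\sum_{s\le t}c^{(1)}_{t,s}J_s.$$
Since the $J_s$ are nonnegative integers,
$$\mathbf 1\{m_t\ge0\}\le\Big(\frac2{\pi_0}\sum_{s\le t}c^{(1)}_{t,s}J_s\Big)^{1/2}\le\sqrt{\frac2{\pi_0}}\sum_{s\le t}\sqrt{c^{(1)}_{t,s}}\,J_s.$$
Splitting the next sum at $j+1=n_1$ and using (4) and (5), we have
$$\sum_{t=s}^T\sqrt{c^{(1)}_{t,s}}\le\sum_{j<T}\frac{\beta_1^{j/2}}{\sqrt{N_1(j+1)}}\le4\sqrt{2n_1}.$$
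The running means of the $J_s$ form a nonnegative reverse martingale. By Doob's maximal inequality, with probability at least $7/8$ we have $\sum_{s\le t}J_s\le8\pi_0t$ for all $t$. On this event, at most $64\sqrt{n_1\pi_0}\,t\le t/4$ of the first $t$ steps have nonnegative momentum. All other steps increase $[z]_1$ by $\eta$. Thus $[z_{t+1}]_1\ge\eta t/2$, which gives (15).

**Case 3: $L\eta>\mu/(3\tau_0^2)$.** Use no noise. Put $\zeta=A\mu$ and
$$H=\zeta\int_0^{[z]_1}\big(4\sin^2(\pi s/\eta)-1\big)\,ds.$$
Then $\mathrm{Lip}(\nabla H)\le4\pi\zeta/\eta\le C_AL$. The derivative equals $-\zeta$ at every multiple of $\eta$, so $[z_t]_1=(t-1)\eta$. Each step increases $H$ by $\zeta\eta$.

**Case 4: $L\eta n_1\ge\mu/3$ and $L\eta\le\mu/(3\tau_0^2)$.** Again we use no noise. The first coordinate will keep moving forward over alternating downhill and uphill stretches. The second coordinate will take a share of the step only on the downhill stretches.

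Put $\tau=\lfloor\mu/(3\tau_0L\eta)\rfloor$, $\omega=\pi/\tau$ and $\rho=\eta\tau$. Then
$$\tau\ge\tau_0,\qquad(1-\beta_1)\tau\le\tau/n_1\le1/\tau_0,\qquad\frac{\mu}{6\tau_0L}\le\rho\le\frac\mu L.$$
Let $c_0=1-(1+168^{-2})^{-1/2}$, $\theta=4A\mu/c_0$ and $\zeta=\tau_0\theta$. Note that $\epsilon\le\mu\le\theta$. For real $s$, define
$$S(s)=-\tau\Big(\zeta(1-\cos\omega s),\ \theta(\sin\omega s)_+^3\Big),$$
$$\Gamma(s)=S(s)-\beta_1S(s-1)=\int_{s-1}^sS'+(1-\beta_1)S(s-1).$$
The function $S$ is $C^2$, and $S''$ is Lipschitz with constant $O(\zeta/\tau^2)$. Hence $\|\Gamma\|\lesssim\zeta$, $\|\Gamma'\|\lesssim\zeta/\tau$ and $\|\Gamma''\|\lesssim\zeta/\tau^2$. For $|s-t|\le1$, the two components satisfy
$$\Gamma_1(s)=-\pi\zeta\sin\omega t+O(\zeta/\tau_0),\qquad|\Gamma_2(s)|\le11\theta. \tag{16}$$
The implied constants here do not depend on $\tau_0$.

Let $z_t$ be the LAMB trajectory driven by $g_t=\Gamma(t)$. Let $Z$ be its piecewise linear interpolation, with $Z(t\eta)=z_t$ and $Z$ constant for $w\le\eta$. Apply Lemma 4 with $\gamma(w)=\Gamma(w/\eta)$. The resulting $H$ has the required derivative bounds. By induction it generates this same trajectory, and $\partial_wH=0$ along it. It remains to prove (15).

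Since $S(0)=0$, the momentum telescopes to $m_t=S(t)/N_1(t)$. Its first coordinate is nonpositive, so $[z_{t+1}-z_t]_1=\eta\nu_t$ with $\nu_t\in[0,1]$. We claim that
$$\nu_t=1\ \text{ if }\sin\omega t<0,\qquad\nu_t\le1-c_0\ \text{ if }\omega t\bmod2\pi\in[\pi/3,2\pi/3]. \tag{17}$$
The first statement holds because then $S_2(t)=0$ and $S_1(t)<0$.

For the second, consider the lags $j<t$ with $(j\bmod2\tau)\le\tau/6$. For these, $\sin\omega(t-j)\ge1/2$, so (16) gives $|\Gamma_1(t-j)|\ge\zeta$ when $\tau_0$ is large. These lags form an initial part, of relative length at least $1/12$, of each block of $2\tau$ lags. The weights $c^{(2)}_{t,t-j}$, extended by zero for $j\ge t$, are nonincreasing in $j$. These lags therefore carry weight at least $1/12$, and $[v_t]_1\ge\zeta^2/12$. Consequently
$$|[r_t]_1|\le\frac{7\tau}{N_1(t)},\qquad|[r_t]_2|\ge\frac{\theta\tau(\sqrt3/2)^3}{N_1(t)(11\theta+\epsilon)}\ge\frac{\tau}{24N_1(t)}.$$
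Thus $|[r_t]_2|\ge|[r_t]_1|/168$, which proves (17).

By Lemma 4 and (16),
$$H_{t+1}-H_t=\Big\langle\int_t^{t+1}\Gamma,\ z_{t+1}-z_t\Big\rangle=\eta\zeta\big(-\pi\nu_t\sin\omega t+O(1/\tau_0)\big).$$
Over a period of $2\tau$ steps the sines sum to zero, so
$$-\sum\nu_t\sin\omega t=\sum(1-\nu_t)\sin\omega t.$$
By (17), every term on the right is nonnegative, and at least $\tau/4$ of them are at least $c_0\sqrt3/2$. Since $\pi\sqrt3/8>1/2$, we can fix $\tau_0$ so that each period increases $H$ by at least $c_0\eta\zeta\tau/2$. An incomplete period changes $H$ by $O(\zeta\rho)$. Therefore
$$H_t-H_1\ge\tfrac14c_0\zeta\eta(t-1)-O(\zeta\rho).$$
Finally $c_0\zeta/4\ge A\mu$ and $\zeta\rho\le C_A\mu^2/L\le C_A\Delta$. This proves (15). ∎

### B.3 Combining the layers

Put $X=8C_1\eta T\mu/\delta$, $C_2=96C_1+2$ and $A=64C_1+C_2+2$. Then $A$ and $C_A$ are absolute constants. Take $D$, $H$ and the two noises from Lemmas 3 and 5, and define
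$$F=-\delta X\chi(w)\psi(p/X)+D(q,w)+H(z,w)-C_2\mu w,\qquad f=\Psi_{C_A}\big(F-F(x_1)\big).$$

**Parameters of the problem.** The first term of $F$ has $p$-derivative $O(\delta)$, and its $w$-derivative has magnitude at most $12\delta X/(\eta T)=96C_1\mu$. Its gradient has Lipschitz constant
$$O\Big(\frac\delta X+\frac\delta{\eta T}+\frac{\delta X}{(\eta T)^2}\Big).$$
The last two terms are $O(L)$ by (13) and $\mu\le\delta$. For the first, note that $\delta^2/(L\eta T)\le\Delta/(\eta T)\le B$, and that $\delta^2/(L\eta T)\le\delta\le\sqrt{\Delta L}$ by (13). Thus $\delta^2/(L\eta T)\le\mu$, which gives $\delta/X\le L$.

It follows that $\|\nabla F\|\lesssim\delta$ and $\mathrm{Lip}(\nabla F)\lesssim L$. Therefore
$$\mathrm{Lip}(\nabla f)\le\mathrm{Lip}(\nabla F)+\frac{\sup\|\nabla F\|^2}\Delta\lesssim L,\qquad f(x_1)-\inf f\le(C_A+1)\Delta.$$
The total noise level is $O(\sigma)$ by the two lemmas.

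**The trajectory.** Let $\tilde x_t$ be the reference process in which $w_t=t\eta$ and layers 1 and 2 evolve as in Lemmas 3 and 5. By Markov's inequality, $\max_{t\le T}|p_t|\le X$ with probability at least $7/8$. With probability at least $3/4$, this bound and (15) both hold. We work on that event.

The first term of $F(\tilde x_t)$ is at least $-\delta X$. It vanishes unless $t\ge2$ and $t>T/4$, in which case $T\le8(t-1)$. So it is always at least $-64C_1\mu\eta(t-1)$. The term $D$ changes by at most $2\mu\eta$ per step. By (15) and the choice of $A$,
$$F(\tilde x_t)-F(x_1)\ge(A-64C_1-2-C_2)\mu\eta(t-1)-C_A\Delta=-C_A\Delta.$$
Thus $\nabla f(\tilde x_t)=\nabla F(\tilde x_t)$ for all $t\le T$.

In layers 1 and 2, this is exactly the gradient given to the reference process. In layer 3, $\partial_wF(\tilde x_t)\le(96C_1+1-C_2)\mu<0$. The momentum of $w$ is then always negative, and LAMB increases $w$ by exactly $\eta$ at each step. By induction, the LAMB iterates on $f$ coincide with $\tilde x_t$.

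For $t\ge T/2$ we have $\partial_pf(x_t)=-\delta$. This proves (12) and the theorem. ∎

## C Proof of Theorem 4

Put $B_0=\delta/\sqrt\Lambda$. The number $1+\sigma_b/B_0=1+\sqrt{(K-1)\Lambda}$ lies between $\Lambda$ and $2K$. Hence
$$\Phi(B_0)^2\asymp B_0^2\min\Big\{1+\frac{\sigma_b}{B_0},\ 1+\frac{\sigma_b}{\bar\epsilon}\Big\}\asymp B_0^2\Lambda=\delta^2,$$
where the second entry is omitted if $\epsilon=0$. Also, $\Phi(sB)\ge\sqrt s\,\Phi(B)$ for all $s\ge1$ and $B>0$.

**Upper bound.** For a large absolute constant $C$, choose
$$n=CK\Lambda,\qquad\beta_1=\beta_2=1-\frac1n,\qquad T=\Big\lceil\frac{Cn\Delta L}{B_0^2}\Big\rceil,\qquad\eta=\sqrt{\frac\Delta{LTn}}.$$
Then $T\ge n$, so $n/2\le n_1\le n$ by Lemma 1. Since $\sigma_b^2\le K\delta^2$,
$$B\le2\sqrt{\frac{\Delta Ln}T}+\sigma_b\sqrt{\frac2n}\le\frac{4B_0}{\sqrt C}.$$
By (3), $\mathcal E\lesssim C^{-1/4}\delta$, so $\mathcal E\le\delta$ for large $C$. The chosen $T$ is $O(\Delta LK\Lambda^2/\delta^2)$.

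**Lower bound.** Assume $\epsilon\le B_0$, and suppose some $(T,\eta,\beta_1,\beta_2)$ gives $\mathcal E\le\delta$. Suppose also that $B\ge CB_0$ for a large absolute $C$. Since $B_0\le\delta\le c'\sqrt{\Delta L}$, part 1 of Theorem 3 applies. It gives
$$\mathcal E\ge c\min\{\sqrt C\,\Phi(B_0),\ \delta/c'\}>\delta,$$
a contradiction. So $B\lesssim B_0$.

The last term of (2) now forces
$$n_1\gtrsim\max\{1,\sigma_b^2/B_0^2\}=\max\{1,(K-1)\Lambda\}\ge K\Lambda/4.$$
The first two terms of (2) sum to at least $2\sqrt{\Delta Ln_1/T}$. Therefore
$$T\gtrsim\frac{\Delta Ln_1}{B_0^2}\gtrsim\frac{\Delta L}{\delta^2}K\Lambda^2.$$
Finally, if $\bar\epsilon\le\delta^2/(\delta+\sigma_b)$, then $\Lambda=K$ and $\epsilon\le\delta/\sqrt K$. This gives the cubic law. ∎

## D Comparison of Convergence Rates

**Proof of Corollary 1.** The stated parameters give $B\lesssim\kappa\big(\sqrt{\Delta Ln_1/T}+\sigma/\sqrt{Tn_1}\big)$. Since $\sqrt{RB\sigma_b}\le RB+\sigma_b$, part 1 of Theorem 2 yields
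$$\mathbb E\|\nabla f(x_a)\|_*\lesssim\kappa\sqrt{n_2}\;\frac{\sqrt{\Delta L}+\sigma}{\sqrt T}. \tag{18}$$
Square this, divide by $h$, and use $n_2\le1/(1-\beta_2)$. ∎

**Comparison with Theorem 1.** The first bound of Theorem 1 is the case $\beta_2=0$ of Corollary 1, with $\sigma$ replaced by its upper bound $\|\tilde\sigma\|_1$. The second bound uses a different criterion, but it follows as well. If gradients are bounded by $G$ in each coordinate, then $\|\nabla f\|^2\le G\sqrt{d/h}\,\|\nabla f\|_*$, and we can apply (18). Both bounds of Theorem 1 treat $\kappa$ as a constant.

The table lists the cost of making the expected gradient norm at most $\delta$. Only the dependence on $\delta$ is shown.

| Result | Setting | Steps | Samples |
|---|---|---|---|
| Theorem 1 | $\beta_1=0<\beta_2$, $b=T$, bounded gradients | $O(\delta^{-4})$ | $O(\delta^{-8})$ |
| Corollary 1 | fixed $\beta_1\le\beta_2$, $b=T$ | $O(\delta^{-2})$ | $O(\delta^{-4})$ |
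| Theorem 4 | tuned, $b=1$, $\bar\epsilon\le\delta^2/(\delta+\sigma)$ | $\Theta(\delta^{-8})$ | $\Theta(\delta^{-8})$ |
| Theorem 4 | tuned, $b=1$, $\bar\epsilon\ge\sigma$ | $O(\delta^{-4})$ | $O(\delta^{-4})$ |

**Comparison with LARS.** LARS is Algorithm 1 with $r_t=m_t$. The proof of (8) applies unchanged, and now $P_t=\sum_i\|m_t^{(i)}\|$. Its error is therefore at most $4B$, which is the layerwise form of the bound of Cutkosky & Mehta (2020). The parameters of Appendix C with $\Lambda=1$ then give $O(\Delta LK/\delta^2)$ steps. On the same problem class and with the same criterion, tuned LAMB with small $\epsilon$ thus needs $\Omega(K^2)$ times as many steps as tuned LARS. The two bounds have the same order once $b\gtrsim\sigma^2/\delta^2$.
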